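# The Channel Capacity of a Dispersion-Mapped Fiber Link with Periodic Frames: gain from out-of-band leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chain of $N$ lossy Kerr fibers and noisy amplifiers. Each amplifier exactly compensates the loss inside the signal band and blocks all other frequencies. The signals are periodic frames with a fixed number of in-band modes (four, or four times a prime $\ge5$), and only the dispersion profile of the fibers is designed. We prove that, for suitable and very strongly dispersive fibers, the leakage of light out of the band raises the capacity far above the Shannon formula. At a fixed, sufficiently large launch power, a single infinite link carries almost half a bit per second per hertz over every distance. At any fixed end-to-end signal-to-noise ratio, the capacity can grow as $\log N$. Both orders in $N$ are the best possible.

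## I. Introduction

A linear link with bandwidth $W$, signal power $P_0$ and accumulated Gaussian noise power $P_N$ has the capacity [1]

$$C_{\rm lin}=W\log\left(1+\frac{P_0}{P_N}\right).\tag{1}$$

In a chain of $N$ amplifiers $P_N$ is proportional to $N$. At a fixed launch power, (1) therefore decays as $1/N$.

Narimanov and Mitra [2] calculated the corrections to (1) in the second order in the Kerr coefficient and found two losses. The first, $\Delta C_1$, is due to the light that four-wave mixing scatters out of the band. They interpreted it as a dissipation of signal power, which should lower the capacity. The second, $\Delta C_2$, is due to the mixing of signal and noise. The perturbative calculation was later refined [3]. Kramer, Yousefi and Kschischang [4], [5] proved that (1) is an upper bound at every power for a periodic, discretized fiber made of Kerr steps, arbitrary all-pass filters and additive noise. It is thus natural to expect that the most one can gain over [2] is the removal of the two losses.

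The bound of [4] rests on the conservation of entropy between the noise sources. It does not cover amplifiers of finite bandwidth, a case that [4] lists among possible extensions. The formula (1) is known to be exceeded when regenerators with a prescribed transfer function are inserted in the line [6], [7].

In the present paper we show that no such device is needed. The photons responsible for $\Delta C_1$ can carry away the entropy of the noise. For periodic frames with a fixed number of modes, and band-limited amplifiers of unit net gain, we construct dispersion profiles for which:

- the capacity at a fixed launch power does not tend to zero as $N\to\infty$, so that it exceeds (1) by a factor of order $N$;
- the capacity at any fixed $P_0/P_N$ is at least a constant times $\log N$.

No link of this class has a larger order in $N$. To our knowledge, it was not known that such a link can exceed (1) at all. Our profiles depend on the frame length and have very large dispersion. We make no claim for uniform fibers, or for a fixed link in the limit of long frames.

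Several ingredients are borrowed. Regeneration by Kerr broadening and filtering goes back to Mamyshev [8], and gain through the loss of an idler wave is known from [9], [10]. Oscillating dispersion is a standard means of phase matching [11]. The second construction also uses the ideas of separated interaction zones [12] and of phase bunching by successive modulations [13].

## II. The Amplified Link as an Information Channel

A span is a fiber of length $d$ followed by an amplifier. In the fiber, the envelope obeys the equation used in [2],

$$\frac{\partial A}{\partial z}+\beta_1\frac{\partial A}{\partial t}+\frac i2\beta_2(z)\frac{\partial^2A}{\partial t^2}+\frac\alpha2A=i\gamma|A|^2A,\tag{2}$$

except that the dispersion may vary along the fiber. The constants $d>0$, $\gamma>0$ and $\alpha\ge0$ are arbitrary and are the same in all spans. A *dispersion map* is a smooth positive function $\beta_2(z)$ on $[0,d]$.

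The field is periodic in time, with period $T=M/W$:

$$A=\sum_{j\in\mathbb Z}A_j(z)e^{i\omega_jt},\qquad \omega_j=2\pi(j-M/2)/T .$$

The band consists of the modes $0\le j<M$. Throughout,

$$M=4m,\qquad m=1\ \text{ or }\ m\text{ a prime}\ge5 .$$

All modes, in the band or not, propagate in the fiber. Equation (2) is defocusing, so the usual energy estimate gives a unique global $H^1$ solution. It conserves $e^{\alpha z}\sum_j|A_j|^2$.

The amplifier acts as

$$A_j\mapsto\begin{cases}e^{\alpha d/2}A_j+n_j,&0\le j<M,\\ 0,&\text{otherwise.}\end{cases}\tag{3}$$

The $n_j$ are independent circular Gaussian variables. We take their variance as the unit of power, so that $P_N=NM$.

The input $x\in\mathbb C^M$ gives the in-band amplitudes at the start of the link, and the output $y\in\mathbb C^M$ is taken after the last amplifier. Different frames are independent uses of this channel. With $\mathcal I$ the mutual information in nats, the capacity is

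$$C=\frac1T\sup\{\mathcal I(x;y):\ \mathbb E\|x\|^2\le P_0\}.$$

For $\gamma=0$ it equals (1), whatever the dispersion maps.

Let $\rho=P_0/M=NP_0/P_N$ be the signal-to-noise ratio of a single span. A span does not increase the power before its noise is added. Data processing at the first amplifier therefore gives, for every link,

$$C\le W\log(1+\rho)=W\log\left(1+N\frac{P_0}{P_N}\right).\tag{4}$$

Sending $x=0$ in a fraction of the frames shows that $C(\theta P_0)\ge\theta\,C(P_0)$ for $0\le\theta\le1$. We refer to this as time sharing.

## III. The Model

We measure distance and accumulated dispersion by

$$\xi=\gamma\int_0^ze^{-\alpha z'}dz'\in[0,\Gamma],\qquad s=\left(\frac{2\pi}T\right)^2\int_0^z\beta_2\,dz',$$

and write

$$A_j=v_j\exp\Big(-\frac{\alpha z}2-i\beta_1\omega_jz+\frac i2\omega_j^2\int_0^z\beta_2\,dz'\Big).$$

Then (2) becomes

$$\frac{dv_j}{d\xi}=i\sum_{\ell_1,\ell_2}e^{-i\ell_1\ell_2s(\xi)}\,v_{j+\ell_1}v_{j+\ell_2}\bar v_{j+\ell_1+\ell_2}.\tag{5}$$

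The power of an in-band mode just before the noise is added is $|v_j(\Gamma)|^2$.

Strong dispersion averages out every term with $\ell_1\ell_2\neq0$. A modulation of the dispersion can restore the terms with one chosen value of $|\ell_1\ell_2|$. This leads to the model equation

$$\frac{dv_j}{d\xi}=-i|v_j|^2v_j+i\Big(h(\xi)\sum_{\ell_1\ell_2=K}+\;\bar h(\xi)\sum_{\ell_1\ell_2=-K}\Big)v_{j+\ell_1}v_{j+\ell_2}\bar v_{j+\ell_1+\ell_2}.\tag{6}$$

**Lemma 1.** *Let $K$ be a positive integer, and let $h$ be smooth with $|h|\le1/4$. Define a dispersion map by*

$$\frac{ds}{d\xi}=\frac S{1+he^{iKs}+\bar he^{-iKs}},\qquad s(0)=0 .$$

*For the same in-band initial data, the powers $|v_j(\Gamma)|^2$ given by (5) and by (6) differ by $O(1/S)$ as $S\to\infty$. The estimate is uniform over bounded data and over $h$ in a bounded subset of $C^1$.*

The proof is in Appendix A. Each span may thus be designed by choosing $K$ and $h$, and then taking $S$ large.

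## IV. The Perturbative Framework

Our small parameter is the depth of the modulation, not $\gamma$. Let $\Lambda$ be a large power level. Equation (6) keeps its form when powers are measured in units of $\Lambda$ and distances in units of $1/\Lambda$. In these *scaled units* the span has length $\Lambda\Gamma$.

Put $B=\Lambda^\delta$. We write $\tilde O(X)$ for a quantity bounded by $\text{const}\cdot B^kX$, where the exponent $k$ is absolute and the constant may depend on $M$. We fix an absolute constant $0<\delta\le1/100$ so small that all the factors $B^k$ occurring below are at most $\Lambda^{1/100}$. The symbol $\lesssim$ hides constants that may depend on $M$.

A *profile* is a smooth function $\chi$, supported in $[-2B,2B]$, with $|\chi^{(r)}|\lesssim_rB^r$ for all $r\ge0$. Its inverse Fourier transform is $\lesssim_r B\,(B/|\xi|)^r$ for every $r\ge0$. Cutting it off smoothly between $|\xi|=B^2/2$ and $|\xi|=B^2$, and taking $r$ large, gives a function $\varphi$ supported in $[-B^2,B^2]$ with

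$$|\varphi|\lesssim B,\qquad \int\varphi(\xi)e^{-iq\xi}d\xi=\chi(q)+O(1/\Lambda)\quad\text{for all real }q.\tag{7}$$

A *grating* of order $\kappa\in\{1,3,4\}$, strength $\eta$ and profile $\chi$ is the choice $K=\kappa m^2$, $h=\eta\varphi(\xi-\xi_0)$. Away from the gratings, (6) only rotates the phases. We define the incoming amplitudes $u$ by $v_j=u_je^{-i|u_j|^2(\xi-\xi_0)}$ before the grating, and the outgoing amplitudes $u^+$ by the same formula after it. We write $I_j=|u_j|^2$ and $I_j^+=|u_j^+|^2$.

Divide the modes into $m$ *groups* according to their residue modulo $m$. Give the mode $r+lm$, where $0\le r<m$, the label $l$. The in-band labels are $0,1,2,3$. The symbol $(a,b;c,o)$ denotes the process that converts photons $a,b$ into photons $c,o$ of the same group. The relevant processes are the following.

| Order $\kappa$ | $o$ out of the band | All modes in the band |
|---|---|---|
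| 4 | $(2,2;0,4)$, $(0,0;2,-2)$, $(3,3;1,5)$, $(1,1;3,-1)$ | none |
| 3 | $(1,3;0,4)$, $(0,2;3,-1)$ | none |
| 1 | $(3,3;2,4)$, $(0,0;1,-1)$ | $(1,1;0,2)$, $(2,2;1,3)$ |

For a process $\pi$, let $w_\pi$ be the in-band part of $e_a+e_b-e_c-e_o$, where the $e_l$ are the coordinate vectors. Let $\mu=1$ if $a=b$, and $\mu=2$ otherwise.

**Lemma 2.** *Let $\Lambda^{-1}\le\eta\le\Lambda^{-1/8}$. Suppose that $\|u\|_{\ell^1}=\tilde O(1)$, and that the out-of-band part of $u$ is $\tilde O(\eta)$ in $\ell^1$. Then $u^+=u+\tilde O(\eta)$ in $\ell^1$, and the vector $I$ of in-band powers of each group changes as follows.*

*(i) If $\kappa=3$ or $4$, then for each listed process*

$$u_o^+=u_o+i\eta\mu\,\chi(w_\pi\!\cdot I)\,u_au_b\bar u_c+\tilde O(\eta^2),$$

*and*

$$I^+=I-\sum_\pi\big(|u_o^+|^2-|u_o|^2\big)\,w_\pi+\tilde O(\eta^3).$$

*(ii) If $\kappa=1$, then, with the sum over the two in-band processes,*

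$$I^+=I+2\eta\sum_\pi{\rm Im}\big[\chi(w_\pi\!\cdot I)\,u_a^2\bar u_c\bar u_o\big]\,w_\pi+\tilde O(\eta^2).$$

The proof is also in Appendix A. The argument $w_\pi\cdot I$ of the profile is the Kerr shift of the phase mismatch. A fixed, passive grating can therefore switch a process on or off according to the powers of the modes that take part in it.

## V. The Capacity of the Link

Fix $M,W,d,\alpha,\gamma$ and the amplifier noise as in Section II. The threshold $\rho_0$ below, and the meaning of "large $N$", may depend on these parameters and on $\varepsilon$.

**Theorem 1.** *Let $0<\varepsilon<1$.*

*(a) There are a number $\rho_0$ and one infinite sequence of dispersion maps such that, for every $N\ge1$ and every $P_0>0$, the first $N$ spans have*

$$C\ge(1-\varepsilon)\,\frac{W\log2}2\,\min\Big\{1,\frac\rho{\rho_0}\Big\}.$$

*(b) For every large $N$ there is a link of $N$ identical spans with $C\ge\frac12(1-\varepsilon)W\log2$ whenever $P_0/P_N\ge N^{-\delta/3}$.*

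The bound in (a) does not depend on $N$, whereas $C_{\rm lin}\le W\rho/N$. By (4), the order $N$ of the ratio $C/C_{\rm lin}$ cannot be improved. Part (b) shows that the ratio is unbounded even if all spans are identical, as is assumed in [2].

In the construction the modes are paired, and one bit is sent in each pair by lighting one of its two modes. The grating lets two photons of the weaker mode turn into one photon of the stronger mode and one photon outside the band. The opposite process is switched off. The noise that enters the weak mode is thus removed, and half of its energy feeds the strong one. The proof is in Appendix B.

**Theorem 2.** *There is a number $\rho_1$, depending only on $M$, such that for every large $N$ there is a link of $N$ spans with*

$$C\ge\frac\delta9\,\min\Big\{1,\frac{P_0}{\rho_1P_N}\Big\}\,W\log N\qquad\text{for all }P_0>0 .$$

Together with (4), this shows that at any fixed $P_0/P_N$ the supremum of the capacity over the dispersion maps is of order $\log N$.

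Here a symbol is one of about $N^\delta$ levels of a combination of mode powers. Pushing the signal back to its level by leakage alone would cost too much energy. Instead, a very small leakage biases a relative phase, and a lossless in-band process turns this bias into a restoring force. The proof is in Appendix C.

## VI. The Discussion and the Conclusions

The links constructed here work at a large nonlinear phase, so they do not contradict the expansion of [2]. They show that its physical interpretation does not extend beyond the perturbative regime. The leaked light removes entropy as well as power, and the first effect can dominate.

Our rates also exceed $WP_0/P_N$ for large $N$. This is the limit of (1) for infinite bandwidth at the same noise density. The gain is therefore not a matter of which bandwidth is used for normalization.

Polyanskiy and Wu [14] proved that the information in a chain of Gaussian channels of fixed dimension tends to zero if the average power of every relay is bounded. Theorem 1(a) is consistent with this, because the power along the link grows. Its mean after $k$ spans is at most $P_0+kM$, the value in a linear link. The added energy comes entirely from the noise. In our link this energy strengthens the signal, and it does so fast enough that with high probability no error ever occurs.

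The results have three limitations. First, the group-delay spread of a span far exceeds the frame length, so the periodic boundary condition is essential. Second, the out-of-band modes are classical and are empty at the start of each span. Third, the constant $\delta$ is small and has not been optimized. We do not know whether a uniform fiber can exceed (1), or how closely (4) can be approached.

In conclusion, for periodic frames and band-limited amplifiers, the Shannon formula is not an upper bound on the capacity of a Kerr fiber link. Up to constant factors, the true limit over all dispersion maps is set by the first amplifier alone, both at a fixed launch power and at a fixed $P_0/P_N$.

## Appendix A. Solution of the Propagation Equation

*Proof of Lemma 1.* The equation for $s$ has a smooth solution with $s'>0$, so it defines a dispersion map. Put $c_0=1$, $c_K=h$, $c_{-K}=\bar h$, and $c_\ell=0$ otherwise. Multiply $e^{-i\ell s}-c_\ell$ by

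$$1=\frac{s'}S\big(1+he^{iKs}+\bar he^{-iKs}\big).$$

The non-oscillating terms cancel. Each remaining term has the form $S^{-1}f\,s'e^{i\ell's}$, with $f$ bounded in $C^1$ and $\ell'$ a nonzero integer. Integration by parts gives

$$\int_0^\xi\big(e^{-i\ell s}-c_\ell\big)\,d\xi'=O(1/S)\quad\text{uniformly in }\ell\text{ and }\xi.\tag{8}$$

Let $\hat v$ solve (5) with $e^{-i\ell_1\ell_2s}$ replaced by $c_{\ell_1\ell_2}$. Since $c_{-\ell}=\bar c_\ell$, the norm $\|\hat v\|_{\ell^2}$ is conserved. The terms with $\ell_1\ell_2=0$ sum to $i(2\|\hat v\|_{\ell^2}^2-|\hat v_j|^2)\hat v_j$. Hence $\hat v$ is the solution of (6) up to a common phase.

Only finitely many other pairs $(\ell_1,\ell_2)$ occur, so $\|\hat v'\|_{\ell^1}\le\text{const}\,\|\hat v\|_{\ell^2}^2\|\hat v\|_{\ell^1}$. Thus $\hat v$ and $\hat v'$ are bounded in $\ell^1$ on $[0,\Gamma]$.

Insert $\hat v$ into the integral form of (5) and integrate by parts, using (8). The residual is $O(1/S)$ in $\ell^1$. The right side of (5) is Lipschitz on bounded subsets of $\ell^1$, uniformly in $S$. Gronwall's inequality now gives $\|v-\hat v\|_{\ell^1}=O(1/S)$. ∎

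*Proof of Lemma 2.* Take $\xi_0=0$. The first term of (6) does not change $|v_j|$, and the second has $\ell^1$ norm at most $\eta|\varphi|\,\|v\|_{\ell^1}^3$. The grating has length $2B^2$, so a continuity argument gives $\sum_j\big||v_j|-|u_j|\big|=\tilde O(\eta)$ throughout it. Integrating the equation for $v_je^{iI_j\xi}$ then yields

$$v_j(\xi)=u_je^{-iI_j\xi}+\tilde O(\eta)\quad\text{in }\ell^1.\tag{9}$$

In particular $u^+=u+\tilde O(\eta)$, and the out-of-band part of $v$ stays $\tilde O(\eta)$.

Each coupling in (6) involves a quadruple $j,\ j+\ell_1,\ j+\ell_2,\ j+\ell_1+\ell_2$. The quadruples with two or more out-of-band entries, counted with multiplicity, contribute $\tilde O(\eta^3)$ in total to the changes of the powers.

If at least three entries are in the band, then $|\ell_1|,|\ell_2|<4m$. Both numbers must be multiples of $m$. Otherwise $m\ge5$ is prime, and one of them is a multiple of $m^2>4m$. The quadruple therefore lies in one group, and the factorizations $1\cdot1$, $1\cdot3$ and $2\cdot2$ of $\kappa$ give exactly the table of Section IV.

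A process $(a,b;c,o)$ contributes the following terms:

- $i\mu h\,v_av_b\bar v_c$ to $v_o'$, and $i\mu h\,v_av_b\bar v_o$ to $v_c'$;
- $2i\bar h\,v_cv_o\bar v_b$ to $v_a'$ and, if $b\neq a$, the symmetric term to $v_b'$.

Its contribution to the derivative of the vector of powers is therefore

$$-\Phi_\pi\,(e_a+e_b-e_c-e_o),\qquad \Phi_\pi=-2\mu\,{\rm Im}\,(h\,v_av_b\bar v_c\bar v_o).$$

For $\kappa=3$ or $4$, each out-of-band mode occurs in at most one listed process. Hence $\int\Phi_\pi\,d\xi=|u_o^+|^2-|u_o|^2+\tilde O(\eta^3)$, which gives the formula for $I^+$. Moreover $v_o'=i\mu h\,v_av_b\bar v_c+\tilde O(\eta^2)$. Inserting (9) and using (7) gives the formula for $u_o^+$.

For $\kappa=1$, the two processes with an out-of-band entry have $\Phi_\pi=\tilde O(\eta^2)$. Inserting (9) into the other two and using (7) gives (ii). ∎

## Appendix B. The Calculation for the Infinite Link

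We prove Theorem 1. Powers are in the original, unscaled units.

*One span.* In each group, pair the labels $\{0,2\}$ and $\{1,3\}$. This gives $2m$ pairs. A *span of level $\Lambda$* contains one grating with $\kappa=4$ and $\eta=\Lambda^{-2/5}$. Its profile equals $1$ on $[-B,-1/B]$ and vanishes on $[0,\infty)$. The grating fits in the span when $\Lambda$ is large.

In a pair, call the mode lit by the transmitter $a$ and the other one $b$. Put

$$Q=I_a+I_b/2,\qquad Y=I_b .$$

Call a state *good at level $\Lambda$* if its total power is at most $\Lambda^{1+\delta}$ and, in every pair,

$$Q\ge2\Lambda^{1-\delta},\qquad Y\le\Lambda^{1-\delta}/3 .$$

In a good state $\Lambda^{1-\delta}\le I_a-2I_b\le\Lambda^{1+\delta}$. The profile therefore equals $1$ for the process $(b,b;a,2b-a)$ and $0$ for the process $(a,a;b,2a-b)$. By Lemmas 1 and 2(i), with $S$ large, the powers before the noise is added are

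$$I_a^*=I_a+X+\tilde O(\Lambda^{-1/5}),\qquad I_b^*=I_b-2X+\tilde O(\Lambda^{-1/5}),\qquad X=\Lambda^{-14/5}I_aI_b^2 .$$

For large $\Lambda$ it follows that

$$Q^*\ge Q-\tfrac14,\qquad Y^*\le Y+1,\qquad Y^*\le Y-2\ \text{ if }\ Y\ge\Lambda^{0.95}.\tag{10}$$

The last inequality holds because then $X\ge\Lambda^{0.1-\delta}$.

*The link.* Let $\Lambda_0$ be a large integer and $\Lambda_k=\Lambda_0+k$. Give span $k+1$ the level $\Lambda_k$. The transmitter puts the power $\Lambda_0$ into one mode of each pair, so that $\rho=\Lambda_0/2$. The receiver picks the stronger mode of each pair, and it is correct whenever the state is good.

Let $\tau$ be the first $k$ at which the state after $k$ amplifiers is not good at level $\Lambda_k$. For $\Lambda=2^i\Lambda_0$, we bound the probability that $\Lambda\le\Lambda_\tau<2\Lambda$. There are three ways to fail. For each we use the maximal inequality for a nonnegative supermartingale. Put $k_1=2\Lambda-\Lambda_0$.

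*1. The total power is too large.* The total power plus $M(k_1-k)$ is a nonnegative supermartingale for $k\le k_1$. Its initial value is at most $2M\Lambda$. This failure has probability $\lesssim\Lambda^{-\delta}$.

*2. A weak mode is too large.* For $k<\tau$, conditionally on the past,

$$\mathbb E\,Y_{k+1}^2=Y^{*2}+4Y^*+2\le(Y^*+2)^2 .$$

By (10), this is at most $Y_k^2+7\Lambda_k^{0.95}$. Hence $Y_{k\wedge\tau}^2+7(2\Lambda)^{0.95}(k_1-k\wedge\tau)$ is a nonnegative supermartingale for $k\le k_1$. This failure has probability $\lesssim\Lambda^{1.95-2+2\delta}\le\Lambda^{-\delta}$.

*3. Some $Q$ is too small.* For unit circular Gaussian noise $n$ and $\lambda>0$,

$$\mathbb E\,e^{-\lambda|v+n|^2}=(1+\lambda)^{-1}e^{-\lambda|v|^2/(1+\lambda)} .$$

Apply this to the two modes of a pair, with $\lambda=1/t$ and $\lambda=1/(2t)$. Since $1+1/(2t)\ge(1+1/t)^{1/2}$, for $k<\tau$ we obtain

$$\mathbb E\,e^{-Q_{k+1}/t}\le\Big(\frac t{t+1}\Big)^{3/2}e^{-Q^*/(t+1)}\le\Big(\frac t{t+1}\Big)^{5/4}e^{-Q_k/(t+1)} .$$

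The second step uses (10) and $e^{1/(t+1)}\le(t+1)/t$. Thus the functions $g_t(Q)=t^{-5/4}e^{-Q/t}$ satisfy $\mathbb E\,g_t(Q_{k+1})\le g_{t+1}(Q_k)$.

Put $U=\sum_{t=1}^\infty g_t$, which is of order $(1+Q)^{-1/4}$. Then $V_k=U(Q_k)\mathbf 1\{\tau\ge k\}$ is a nonnegative supermartingale. Iterating the inequality for $g_t$ gives

$$\mathbb E\,V_k\le\sum_{t>k}g_t(\Lambda_0)\lesssim\Lambda_k^{-1/4}.$$

This failure requires $V_\tau\gtrsim\Lambda^{-(1-\delta)/4}$. The maximal inequality, started at $\Lambda_k=\Lambda$, bounds its probability by a constant times $\Lambda^{-\delta/4}$.

*Conclusion.* Summing over the pairs and over $i\ge0$ gives $\mathbb P(\tau<\infty)\lesssim\Lambda_0^{-\delta/4}$. All $2m$ bits are therefore decoded correctly, at every distance, with probability as close to one as we wish. Since $2m/T=W/2$, Fano's inequality gives (a) at $\rho_0=\Lambda_0/2$. Time sharing gives it at smaller powers.

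For (b), give all $N$ spans the same level $\Lambda=\lceil N^{2/(2+\delta)}\rceil$, and launch the power $\Lambda$ in each pair. Then $N\le\Lambda^{1+\delta/2}$. Use the same three supermartingales, started at $k=0$, with $k_1=N$ and $\Lambda_k\equiv\Lambda$. The failure probabilities are, up to constants, at most $\Lambda^{-\delta/2}$, $\Lambda^{-0.05+5\delta/2}$ and $\Lambda^{-\delta/4}$. All three tend to zero. The required $P_0/P_N$ is $\Lambda/(2N)\le N^{-\delta/3}$. ∎

## Appendix C. The Calculation at a Fixed Signal-to-Noise Ratio

We prove Theorem 2. Put $\Lambda=\frac45\rho_1N$ and use scaled units, in which the noise variance is $1/\Lambda$. Let

$$\eta=\Lambda^{-3/16},\qquad L=\eta^{-2},\qquad n_c=\lfloor\Lambda^{1/4}\rfloor .$$

All $o(1)$ terms are uniform and refer to $N\to\infty$.

*The signal.* In each group consider the processes $(1,3;0,4)$, $(2,2;0,4)$ and $(2,2;1,3)$. Their vectors are

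$$w_1=e_1+e_3-e_0,\qquad w_2=2e_2-e_0,\qquad w=w_2-w_1 .$$

They satisfy $|w_1|^2=3$, $|w_2|^2=5$, $w_1\cdot w_2=1$ and $|w|^2=6$. Put $q_i=w_i\cdot I$ and $p=w\cdot I=q_2-q_1$.

At the point $I^\circ=(1,1,2,1)$ we have $q_1=1$, $q_2=3$ and $p=2$. The other processes appearing in Lemma 2 have the following values of $w_\pi\cdot I^\circ$: $2$ for $\kappa=3$; $0,1,1$ for $\kappa=4$; and $-1$ for $\kappa=1$.

Fix a smooth function $\chi_0$ equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. Let $\chi_1,\chi_2,\chi_3$ be its translates centered at $1,3,2$. If $|I-I^\circ|\le1/15$, each of these profiles equals $1$ on its chosen process and $0$ on the other processes of the same order in Lemma 2.

The symbol of a group is a multiple $p_0$ of $1/B$ with $|p_0-2|\le1/50$. There are at least $B/30$ symbols. The transmitter launches the powers $I^\circ+(p_0-2)w/6$, so that $P_0/P_N=\rho_1$. The receiver rounds $p$ to the nearest multiple of $1/B$.

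*The link.* Divide the spans into $n_c$ cycles of nearly equal length. Only the first three spans of a cycle are modulated, and the others have $h=0$. Each of the three contains two gratings whose centers are a distance $L$ apart. They fit in the span because $L+2B^2=o(\Lambda)$.

Each cycle uses new independent phases $\psi_1,\psi_2,\psi_3$, uniform on $[0,2\pi)$. These will be frozen at the end of the proof. Let $\nu>0$ be a small absolute constant, and put $F(p)=-\chi_3(p)\sin(2\pi Bp)$.

| Span | $\kappa$ | First grating: strength, profile | Second grating: strength, profile |
|---|---|---|---|
| 1 | 3 | $\eta,\ \sqrt\nu\,\chi_1$ | $\eta,\ \sqrt\nu\,e^{i\psi_1}\chi_1$ |
| 2 | 4 | $\eta,\ \sqrt\nu\,\chi_2$ | $\eta,\ \sqrt\nu\,e^{i\psi_2}\chi_2$ |
| 3 | 1 | $\eta^2,\ \nu e^{i\psi_3}\chi_3$ | $\eta,\ ie^{i(\psi_3+\psi_2-\psi_1)}F$ |

Choose $S$ so that the error in Lemma 1 is at most $\Lambda^{-2}$ in every span, for all values of the phases and all inputs of total power at most $3M$.

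For the analysis we modify the noise in two ways. A sample of modulus larger than $\Lambda^{-1/2}\log\Lambda$ is set to zero. An amplifier adds no noise if the total power to which it would be added exceeds $2M$. The total power is then always at most $3M$. The first modification has probability $o(1)$ of ever acting. The second will not act on the event considered below.

*One cycle.* Suppose that $|I-I^\circ|\le1/20$ at the start of a cycle. Evaluate there

$$\Pi_1=4I_0I_1I_3,\qquad \Pi_2=I_0I_2^2,\qquad R=I_2\sqrt{I_1I_3}.$$

The powers change by $o(1)$ during the three modulated spans.

Consider span $i=1$ or $2$, and let $y_i=Lq_i-\psi_i$ at its input. By Lemma 2(i), the first grating creates an out-of-band amplitude of power $\eta^2(\nu\Pi_i+o(1))$. It lowers $q_i$ by $|w_i|^2$ times this power, up to $\tilde O(\eta^3)$.

Over the distance $L$, the out-of-band amplitude acquires the phase $-\nu\Pi_i+o(1)$. The product $u_au_b\bar u_c$ acquires the phase $-Lq_i+|w_i|^2\nu\Pi_i+o(1)$. The contributions of the two gratings then interfere, and the whole span changes $I$ by

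$$-L^{-1}\big(f_i(y_i)\,w_i+o(1)\big),\qquad f_i(y)=2\nu\Pi_i\big(1+\cos(y-\theta_i)\big),$$

where $\theta_i=(|w_i|^2+1)\nu\Pi_i$.

The noise of one amplifier changes $LI$ by $O(\Lambda^{-1/8}\log\Lambda)=o(1)$. At the input of span 3 we therefore have

$$Lq_1-\psi_1=y_1-3f_1(y_1)-f_2(y_2)+o(1),\qquad Lq_2-\psi_2=y_2-5f_2(y_2)+o(1).\tag{11}$$

Let $\vartheta$ be the phase of $u_2^2\bar u_1\bar u_3$ coming into the first grating of span 3, and put $y_3=\vartheta+\psi_3$. By Lemma 2(ii), this grating changes $Lp$ by $12\nu R\sin y_3+o(1)$. The phase coming into the second grating is thus $\vartheta-Lp-12\nu R\sin y_3+o(1)$, where $p$ is taken at the input of the span.

Apply Lemma 2(ii) to the second grating and use (11). Apart from the increments added by the amplifiers, the whole cycle changes $I$ by

$$2\eta F(p)\big(R\cos\Theta+o(1)\big)\,w+\tilde O(\eta^2),\tag{12}$$

where

$$\Theta=\big[y_3-12\nu R\sin y_3\big]-\big[y_2-4f_2(y_2)\big]+\big[y_1-3f_1(y_1)\big].$$

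In (12) we may take $p$ at the start of the cycle. Indeed, it moves by $O(\eta^2)$ before the last grating, and $|F'|\lesssim B$.

Each $y_i$ contains a new uniform phase. Given the past of the cycle, $y_1,y_2,y_3$ are therefore independent and uniform modulo $2\pi$. For uniform $y$, with $J_1$ the Bessel function,

$$\mathbb E\,e^{i(y-\lambda\sin y)}=J_1(\lambda),\qquad \mathbb E\,e^{i(y-\lambda-\lambda\cos(y-\theta))}=-ie^{i(\theta-\lambda)}J_1(\lambda).$$

Consequently

$$\mathbb E\,e^{i\Theta}=J_1(6\nu\Pi_1)\,J_1(8\nu\Pi_2)\,J_1(12\nu R)\,e^{iO(\nu)} .$$

For small $\nu$ this gives $\mathbb E\cos\Theta\ge c_*$, where $c_*>0$ is an absolute constant.

*Confinement.* An amplifier changes the power of mode $j$ by $2\,{\rm Re}(\bar v_jn_j)+|n_j|^2$. The conditional mean of this increment is at most $1/\Lambda$ and is the same for all $j$. Its second and fourth moments are $\lesssim\Lambda^{-1}$ and $\lesssim\Lambda^{-2}$.

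The coordinates of $w$ sum to zero, so the noise increments of $p$ form a martingale. By Burkholder's inequality, their sum over one cycle has second moment $\lesssim1/n_c$ and fourth moment $\lesssim1/n_c^2$.

Let $D=p-p_0$ at the start of a cycle, and let $\Delta$ be its change over the cycle. Stop at the first cycle boundary where, in some group, $|D|\ge1/(4B)$ or $|I-I^\circ|>1/20$. Before that time $DF(p)\le-4BD^2$. We also have

$$(D+\Delta)^4-D^4\le4D^3\Delta+8D^2\Delta^2+3\Delta^4 .$$

By (12), and since $\eta^2\le1/n_c$, there are constants $c_1,c_2>0$ such that, conditionally on the past,

$$\mathbb E\big[(D+\Delta)^4-D^4\big]\le-c_1\eta D^4+c_2\Big(\frac{D^2}{n_c}+\frac1{n_c^2}\Big)+\tilde O(\eta^2)\lesssim\frac1{\eta n_c^2}.$$

Summing over the cycles, the stopped value of $D^4$ has mean $\lesssim1/(\eta n_c)\lesssim\Lambda^{-1/16}$. The probability of stopping with $|D|\ge1/(4B)$ is therefore $\lesssim B^4\Lambda^{-1/16}=o(1)$.

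It remains to control the other directions. Let $Z$ be the vector of accumulated noise increments of the powers in a group. Its drift is $\lesssim N/\Lambda$, and so is the variance of its martingale part. Choose $\rho_1$ large, depending only on $M$. Kolmogorov's inequality then gives $|Z|\le1/100$ at all times and in all groups, with probability at least $3/4$.

By (12), the displacement of $I$ orthogonal to $w$ equals the corresponding part of $Z$, up to $\tilde O(n_c\eta^2)=o(1)$. Its displacement along $w$ is $Dw/6$. On the above event, and as long as $|D|<1/(4B)$, we thus have $|I-I^\circ|\le1/50+o(1)$ at the cycle boundaries. Inside the cycles we have $|I-I^\circ|\le1/20$. The second stopping condition is then never met, and the total power stays below $2M$.

*Conclusion.* For every message, all $m$ symbols are decoded correctly with probability at least $3/4-o(1)\ge1/2$, on average over the phases. Some fixed choice of the phases therefore has average error probability at most $1/2$. For this link, Fano's inequality gives

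$$C\ge\frac WM\Big(\frac m2\log\frac B{30}-\log2\Big)\ge\frac\delta9\,W\log N$$

for large $N$, at $P_0/P_N=\rho_1$. Time sharing covers the smaller powers. ∎
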